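# How many common principal directions can be estimated with the logarithmic score? A sharp threshold for Gaussian functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection–pursuit estimators of functional common principal components maximize, one direction at a time, a weighted sum of transformed scales. The recommended transformation is the logarithm, which is known to give consistent estimators of a fixed number of directions. We determine how fast this number may grow. We consider unpenalized estimators based on the standard deviation or on a smooth $S$–scale, and Gaussian populations whose eigenvalues decay as $j^{-a_i}$ with regular spacings. Let $N$ be the total sample size and assume that $\Delta=\max_i a_i-\min_i a_i>1$. Then the first $q$ directions are uniformly consistent if and only if $q^{1+\Delta}\log N=o(N)$. No score with a positive continuous derivative has a smaller range of consistency, while the identity score, or any one of the samples by itself, recovers $N^{1/2-\epsilon}$ directions. Near the threshold we find the exact order of the error and, for exact power laws, a non–normal limit. If one of the populations has instead finite rank $q$, with distinct positive eigenvalues, the logarithmic estimator of direction $q+1$ is inconsistent.

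**Key Words:** Deflation; Functional common principal component model; Lower bounds; Projection–pursuit; Robust estimation

**AMS Subject Classification:** 62G35, 62H25, 62G20

## 1 Introduction

In the common principal components model of Flury (1984), $k$ populations share their principal directions but have their own principal values. A natural way to estimate the directions is to maximize
$$\sum_{i=1}^k\widehat\tau_i\,f\big(s_i^2(\alpha)\big)$$
over unit vectors $\alpha$ orthogonal to the directions already found. Here $s_i(\alpha)$ is a scale of the $i$th sample projected on $\alpha$, $\widehat\tau_i$ is the relative size of that sample and $f$ is an increasing score.

For multivariate data, these estimators were studied by Boente *et al.* (2006), who showed that $f=\log$ has the smallest asymptotic variance when the scatter matrices are proportional. With the standard deviation, the logarithmic criterion is that of the stepwise method of Trendafilov (2010). Bali and Boente (2017) extended the approach to the functional common principal component (FCPC) model, building on the one–population results of Bali *et al.* (2011). They proved consistency for a fixed number of directions and, on the basis of simulations, recommended the logarithm combined with an $M$–scale.

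With functional data, the number $q$ of retained directions usually grows with the sample size $N$. For the sample covariance operator of one population, the admissible growth is well understood. Under polynomially decaying eigenvalues, one can estimate $\sqrt N$ eigenfunctions up to logarithmic factors; see Mas and Ruymgaart (2015), Wahl (2019) and Jirak and Wahl (2023). These results concern the eigenfunctions of a single operator, so they do not cover the logarithmic criterion. The limit theory of Cui *et al.* (2003) and the influence functions of Bali and Boente (2015) do cover projection–pursuit estimators, but for a fixed index. Liao *et al.* (2024) bound the propagation of numerical errors when one matrix is deflated. We know of no earlier result on the range of indices over which the logarithmic estimators are consistent.

We find this range exactly for Gaussian populations whose polynomial decay exponents differ by some $\Delta>1$, when the estimators are unpenalized and the scale is smooth. It consists of the sequences
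$$q=o\big\{(N/\log N)^{1/(1+\Delta)}\big\}.$$
Each sample on its own gives almost $\sqrt N$ directions. Thus, adding a correctly specified, uncontaminated sample of smoother curves can reduce the exponent $1/2$ to an arbitrarily small number. The loss comes from products of the errors made in the first few directions, so influence functions do not reveal it.

Sections 2 and 3 describe the model and the estimators. The results are stated in Section 4, and Section 5 gives two examples. Section 6 contains some final comments. Appendix A collects the probabilistic estimates and Appendix B contains the proofs.

## 2 Preliminaries

### 2.1 The Gaussian FCPC model

Let $\{\phi_l\}_{l\ge1}$ be an orthonormal basis of a separable Hilbert space $\mathcal H$. For a fixed $k$, we observe
$$X_{i,r}=\mu_i+\sum_{l\ge1}\lambda_{i,l}^{1/2}\,\xi_{irl}\,\phi_l,\qquad 1\le r\le n_i,\quad 1\le i\le k,$$
where the $\xi_{irl}$ are independent $N(0,1)$ variables. The $i$th covariance operator is $\boldsymbol\Gamma_i=\sum_l\lambda_{i,l}\,\phi_l\otimes\phi_l$. We put $N=\sum_in_i$ and assume throughout that $\widehat\tau_i=n_i/N\to\tau_i>0$. The letters $Z,Z_j,Z_j'$ denote independent standard normal variables.

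### 2.2 The scale

Given a function $\chi$ and $\delta=\mathbb E\chi(Z)$, define
$$\sigma_n(y_1,\dots,y_n)=\sup\Big\{s>0:\ \inf_{t\in\mathbb R}\frac1n\sum_{r=1}^n\chi\Big(\frac{y_r-t}{s}\Big)\ge\delta\Big\},$$
with $\sup\emptyset=0$. This is the $M$–scale centred at the location that makes it smallest, that is, the $S$–scale of Rousseeuw and Yohai (1984). It is location invariant and scale equivariant. The choice $\chi(y)=y^2$ gives the standard deviation. Tukey's bisquare function, tuned so that $\delta=1/2$, gives a scale with breakdown point $1/2$. We write
$$\psi=\chi',\qquad A=\mathbb E\psi'(Z)=\mathbb EZ\psi(Z),\qquad \gamma^2=\mathbb E\psi^2(Z)/A^2 .$$

## 3 The estimators

Let $s_i(\alpha)=\sigma_{n_i}(\langle\alpha,X_{i,1}\rangle,\dots,\langle\alpha,X_{i,n_i}\rangle)$. The raw projection–pursuit estimators of Bali and Boente (2017) are
$$\widehat\phi_m\in\operatorname*{argmax}_{\alpha\in V_m,\ \|\alpha\|=1}\ \sum_{i=1}^k\widehat\tau_if\big(s_i^2(\alpha)\big),\qquad V_m=\{\widehat\phi_1,\dots,\widehat\phi_{m-1}\}^\perp . \tag{1}$$
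The maximum is attained, since the criterion is upper semicontinuous, is nondecreasing along rays and depends on finitely many inner products. Any measurable choice of maximizers is allowed, with signs such that $\langle\widehat\phi_m,\phi_m\rangle\ge0$.

We also consider the *standardized estimators*, for which the criterion in (1) is replaced by
$$\sum_{i=1}^k\widehat\tau_i\,s_i^2(\alpha)/\widehat\ell_i,\qquad \widehat\ell_i=\max_{\|\alpha\|=1}s_i^2(\alpha). \tag{2}$$
Like the logarithmic estimators, they do not change when each sample is multiplied by its own constant.

In both cases, the error in the first $q=q_N$ directions is measured by
$$\mathcal E_q=\max_{1\le m\le q}\|\widehat\phi_m-\phi_m\| .$$

## 4 Consistency and its limits

We use the following assumptions.

**C1.** Either $\chi(y)=y^2$, or $\chi$ is bounded, even, nonconstant and nondecreasing on $[0,\infty)$, with $\chi(0)=0$, $\chi'$ and $\chi''$ bounded, and $\chi''$ Lipschitz.

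**C2.** The score $f$ has a positive continuous derivative on $(0,\infty)$, and $f(0)=f(0+)\in[-\infty,\infty)$.

**C3.** For each $i$, $\lambda_{i,j}\to0$ and there are $a_i>1$ and $C<\infty$ such that
$$C^{-1}j^{-a_i-1}\le\lambda_{i,j}-\lambda_{i,j+1}\le Cj^{-a_i-1},\qquad j\ge1 .$$

The bisquare function satisfies **C1**. Assumption **C3** is a two–sided form of the spacing condition of Hall and Horowitz (2007), and it implies $\lambda_{i,j}\asymp j^{-a_i}$. We put
$$a=\min_ia_i,\qquad \Delta=\max_ia_i-a .$$

The first result is an upper bound.

**Theorem 4.1.** *Assume **C1** to **C3**. Let $d>1$ and suppose that one of the following holds.*

*a) The estimators are given by (1) and $d\ge\Delta$.*

*b) The estimators are given by (1) with $f=\mathrm{id}$, or by (2).*

*If $q^{1+d}\log N/N\to0$, then for every $\kappa>0$ there is a constant $C$ such that, with probability tending to one,*
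$$\mathcal E_q\le C\Big(q^{1+\kappa}\sqrt{\frac{\log N}{N}}+\frac{q^{1+d}\log N}{N}\Big).$$
*In particular, $\mathcal E_q\xrightarrow{p}0$.*

Letting $d$ approach $1$, we see that $N^{1/2-\epsilon}$ directions are recovered, for every $\epsilon>0$, by the identity score and by the standardized estimators. The same holds for every score when $\Delta\le1$, and in particular when only one sample is used.

**Remark 4.1.** No estimator improves on the exponent $1/2$ for all bases. Exchanging $\phi_q$ and $\phi_{q+1}$ gives a model at Kullback–Leibler divergence
$$\sum_in_i\frac{(\lambda_{i,q}-\lambda_{i,q+1})^2}{2\lambda_{i,q}\lambda_{i,q+1}}\le \frac{CN}{q^2}.$$
If $q\ge c\sqrt N$, the usual two–point argument (Tsybakov, 2009, Theorem 2.2) rules out consistency for $\phi_q$ under both models.

Our main result shows that the logarithm attains the worst case allowed by Theorem 4.1 a), including the factor $\log N$.

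**Theorem 4.2.** *Assume **C1** and **C3** with $\Delta>1$, and let $f=\log$.*

*a) $\mathcal E_q\xrightarrow{p}0$ if and only if $q^{1+\Delta}\log N/N\to0$.*

*b) Suppose that $q^{1+\Delta}\log N/N\to0$ and that $q\ge N^b$ for some $b>1/(2\Delta)$. There are constants $c,C>0$ such that, with probability tending to one,*
$$c\,\frac{q^{1+\Delta}\log N}{N}\le\mathcal E_q\le C\,\frac{q^{1+\Delta}\log N}{N}.$$

*c) Let $q$ be as in b) and suppose that $\lambda_{i,j}=\lambda_{i,1}j^{-a_i}$. Let $\tau_-$ and $\tau_+$ be the sums of the $\tau_i$ over the populations with $a_i=a$ and with $a_i=a+\Delta$, respectively. Then*
$$\frac{N}{q^{1+\Delta}}\,\langle\widehat\phi_q,\phi_{q+1}\rangle\ \xrightarrow{D}\ \frac{\gamma^2\,\tau_-\tau_+}{\sum_i\tau_ia_i}\ \sum_{j\ge1}j^{-\Delta}Z_jZ_j' .$$

By c), the loss is not an artefact of taking a maximum over many directions. It already appears in the single direction $\widehat\phi_q$.

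**Remark 4.2.** The following informal account may help in reading the proof. The roughest population makes $\langle\widehat\phi_1,\phi_m\rangle$ of order $(m^{-a}/N)^{1/2}$. A vector close to $\phi_m$ and orthogonal to $\widehat\phi_1$ therefore has a component of this order along $\phi_1$. In the smoothest population, this component adds about $m^{-a}/N$ to a squared scale of order $m^{-a-\Delta}$. The logarithm gives full weight to the relative change $m^\Delta/N$, which competes with a relative eigengap of order $1/m$. The $j$th term of the series in c) is the contribution of the error in $\widehat\phi_j$.

When one population has finite rank, the same mechanism operates at a fixed index.

**Theorem 4.3.** *Assume **C1** and let $k\ge2$. Suppose that populations $1,\dots,k-1$ satisfy **C3** and that, for a fixed $q\geq 1$,*
$$\lambda_{k,1}>\dots>\lambda_{k,q}>0,\qquad \lambda_{k,l}=0\quad(l>q).$$
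*Let either $f=\log$ and $\eta=0$, or $f(x)=x^\eta$ with $0<\eta<1/2$. Then $\mathcal E_q=O_p(\sqrt{\log N/N})$, but*
$$\lim_{u\downarrow0}\ \limsup_{N\to\infty}\ \mathbb P\big(\|\widehat\phi_{q+1}-\phi_{q+1}\|\le uN^{-\eta}\big)=0 .$$

Theorem 4.2 of Bali and Boente (2017), which deals with the logarithm, reaches exactly $q$ directions in this model. Theorem 4.3 shows that it cannot be extended by even one more. Their Theorem 4.1 deals with scores continuous at zero and, with the standard deviation for instance, gives the consistency of $\widehat\phi_{q+1}$ for $f(x)=x^\eta$. Since $\eta$ may be arbitrarily small, no single polynomial rate holds under the assumptions of that theorem.

The theoretical argument for the logarithm is its efficiency under proportionality. The standardized estimators keep this advantage, and by Theorem 4.1 b) they are not subject to the threshold of Theorem 4.2.

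**Proposition 4.1.** *Assume **C1** and **C3**, and suppose that the $\boldsymbol\Gamma_i$ are proportional. For each fixed $m$, the logarithmic and the standardized estimators of $\phi_m$ differ in norm by $o_p(N^{-1/2})$.*

## 5 Examples

**Brownian motion and a smoother population.** Let $\boldsymbol\Gamma_1$ be the covariance operator of Brownian motion $B$ on $[0,1]$, whose eigenvalues are $\{(j-1/2)\pi\}^{-2}$. Let $\boldsymbol\Gamma_2=\boldsymbol\Gamma_1^{\,s}$ with $s>3/2$. Then $\Delta=2s-2$, and the logarithmic estimators are uniformly consistent exactly when $q=o\{(N/\log N)^{1/(2s-1)}\}$. For $s=2$, the second population is the process $t\mapsto\int_0^tB(1-u)\,du$ and the threshold is $(N/\log N)^{1/3}$. Discarding either sample raises the exponent from $1/3$ to $1/2$.

**A published simulation design.** In their Section 6.2.1, Bali and Boente (2017) combine two Brownian populations with a Gaussian population of rank three, whose eigenvalues are $9$, $1$ and $1/4$. They estimate three directions and find that the logarithm generally outperforms the identity. By Theorem 4.3, the raw logarithmic estimator of the fourth direction is inconsistent in this design, for every scale satisfying **C1** and without any contamination. Either Brownian sample alone estimates that direction consistently.

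## 6 Concluding Remarks

The logarithm treats relative changes in all the populations alike. This is efficient when the populations are proportional. When their smoothness differs enough, it magnifies the errors inherited from earlier directions. Standardizing each sample once, as in (2), avoids the problem.

Our results concern exact, unpenalized maximizers under Gaussian models. They do not cover the MAD, $M$–scales centred at the median, or the penalized estimators. For $\Delta\le1$ we have identified the exponent $1/2$, but not the logarithmic factor in the threshold.

## A Appendix A: Preliminary results

Fix $a>1$, $d>1$ and $0<\kappa<\min(1,d-1)/2$. Let $\epsilon\in(0,(a-1)/2)$ be a small number, to be chosen in Appendix B. Put
$$L=\log N,\qquad w_l=\max(1,l)^\epsilon,\qquad |v|_w=\sum_lw_l|v_l| ,$$
and let $e_l$ be the coordinate vectors.

We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le N^{C_0\epsilon}y$ for all large $N$, where $C_0$ is an absolute constant. This notation absorbs constants and powers of $L$.

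In the first two lemmas we fix a population and drop the index $i$. Let $P$ and $P_n$ be the law and the empirical law of $\xi=(\xi_l)_{l\ge0}$, where $\xi_0=1$. Almost surely $\sup_l|\xi_l|/w_l<\infty$, so $v\cdot\xi=\sum_lv_l\xi_l$ is defined whenever $|v|_w<\infty$.

**Lemma A.1.** *Let $g$ be Lipschitz. With probability tending to one, for all $l\ge0$, all $v^0\in\{0,e_1,\dots,e_N\}$ and all $v$ with $|v-v^0|_w\le N$,*
$$\big|(P_n-P)\,\xi_l\{g(v\cdot\xi)-g(v^0\cdot\xi)\}\big|\le N^{\epsilon-1/2}w_l\,(|v-v^0|_w+N^{-1}). \tag{A.1}$$

**Proof.** Fix $p>\max(2,2/\epsilon)$ and let $\varepsilon_r$ be independent random signs. We use the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12): if the functions $\varphi_r$ are $1$–Lipschitz and vanish at zero, then for bounded $\mathcal T\subset\mathbb R^n$,
$$\Big\|\sup_{t\in\mathcal T}\big|\textstyle\sum_r\varepsilon_r\varphi_r(t_r)\big|\Big\|_p\le2\Big\|\sup_{t\in\mathcal T}\big|\sum_r\varepsilon_rt_r\big|\Big\|_p .$$
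After symmetrization, apply it conditionally on the data with $t_r=\xi_{rl}\,(v-v^0)\cdot\xi_r$. The supremum of the left side of (A.1) over $|v-v^0|_w\le R$ then has $L^p$ norm at most
$$CR\,\Big\|\sup_j\frac1{nw_j}\Big|\sum_r\varepsilon_r\xi_{rl}\xi_{rj}\Big|\Big\|_p\le CRN^{-1/2}\Big(\sum_jw_j^{-p}\Big)^{1/p}\le CRN^{-1/2},$$
by Khintchine's inequality. Hence it exceeds $N^{\epsilon-1/2}w_lR/2$ with probability at most $C(N^\epsilon w_l)^{-p}$. Sum this over $l$, over the $N+1$ centres and over the radii $R=2^s/N\le2N$, $s\ge0$. The total is $O(N^{1-p\epsilon}L)=o(1)$. □

From now on we assume (A.1) for $g=\mathrm{id}$ and, if $\chi$ is bounded, for $g=\chi,\chi',\chi''$. Taking $g=\mathrm{id}$, $v^0=0$ and $v=e_j/w_j$ gives
$$|(P_n-P)\xi_j\xi_l|\le2N^{\epsilon-1/2}w_jw_l,\qquad j,l\ge0. \tag{A.2}$$

For $v=(v_l)_{l\ge1}$ with $|v|_w<\infty$, let $S(v)=\sigma_n(v\cdot\xi_1,\dots,v\cdot\xi_n)$, where $\xi_r$ is the score sequence of the $r$th observation. Call $v$ *admissible* if $0<|v|_w\le N^{1/4-\epsilon}\|v\|$.

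**Lemma A.2.** *Under **C1**, the following statements hold uniformly in $v$, $l$ and $m$.*

*a) For every $v$, $\ S^2(v)-\|v\|^2\prec N^{-1/2}|v|_w^2$.*

*b) If $v$ is admissible, then $S(v)=(1+o(1))\|v\|$, the function $\sigma_n$ is continuously differentiable near the projected sample, and*
$$\tfrac12\,\partial_lS^2(v)=\varrho(v)\{v_l+\nu_l(v)\},\qquad \varrho(v)=1+o(1),\qquad \nu_l(v)\prec N^{-1/2}w_l|v|_w .$$

*c) If $v$ is admissible, $m\le N$ and $l\ne m$, then*
$$\nu_l(v)-A^{-1}P_n\psi(\xi_m)\xi_l\prec N^{-1/2}w_l\,(|v-e_m|_w+N^{-1/4}).$$

**Proof.** For the standard deviation, take $\varrho=1$ and
$$\nu_l(v)=\sum_j\{(P_n-P)\xi_j\xi_l-P_n\xi_j\,P_n\xi_l\}v_j .$$
All three statements then follow from (A.2).

Let $\chi$ be bounded. We begin with b), where by homogeneity we may take $\|v\|=1$. Put $Y=v\cdot\xi$, $\zeta=N^{\epsilon-1/2}|v|_w\le N^{-1/4}$, and
$$M_n(t,s)=P_n\chi\{(Y-t)/s\},\qquad M(t,s)=\mathbb E\chi\{(Z-t)/s\}.$$
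By (A.2), $P_nY^2<2$. Since $\delta<\sup\chi$, Chebyshev's inequality gives constants $t_0$ and $\delta'>\delta$ such that $M_n(t,s)\ge\delta'$ for $|t|\ge t_0$ and $s\le2$.

On the rectangle $|t|\le t_0$, $1/2\le s\le2$, (A.1) gives $|M_n-M|\le C\zeta$. There we also have $\partial_sM(0,s)\le-c$ and $M(t,s)\ge M(0,s)+ct^2$. The last bound follows from
$$\partial_tM(t,s)=\int_0^\infty\psi(x)\{\varphi(sx-t)-\varphi(sx+t)\}\,dx,$$
where $\varphi$ is the normal density. As $M_n$ is nonincreasing in $s$, we get $S=1+O(\zeta)$ and $\min_tM_n(t,S)=\delta$, and every minimizer satisfies $t^2=O(\zeta)$. By (A.1) for $\chi''$, $\partial_t^2M_n\ge A/2>0$ on a fixed neighbourhood of $(0,1)$. The minimizer $t$ is therefore unique and nondegenerate.

Write $u=(Y-t)/S=\vartheta\cdot\xi$, where $\vartheta=(-t,v)/S$. Then $P_n\psi(u)=0$. Gaussian integration by parts and (A.1) give, for $l\ge1$,
$$P_n\psi(u)\xi_l=A_vv_l/S+x_l,$$
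where $A_v=P\psi'(u)=A+o(1)$ and $x_l=(P_n-P)\psi(u)\xi_l=O(w_l\zeta)$. Consequently,
$$P_n\psi(u)u=A_v/S^2+O(\zeta|v|_w)=A+o(1).$$
Locally, $\min_tM_n(t,s)$ is a $C^1$ function of $s$ and of the projected sample, and its derivative in $s$ is $-P_n\psi(u)u/S\neq0$. The implicit function theorem gives differentiability, with $\partial_lS=P_n\psi(u)\xi_l/P_n\psi(u)u$. This proves b), with
$$\varrho=A_v/P_n\psi(u)u,\qquad \nu_l=Sx_l/A_v .$$

For admissible $v$, a) follows from $S=1+O(\zeta)$ and homogeneity. For any other $v$ we have $\|v\|^2\prec N^{-1/2}|v|_w^2$. Since $\chi(y)\le Cy^2$, (A.2) then gives $S^2(v)\le CP_n(v\cdot\xi)^2\prec N^{-1/2}|v|_w^2$.

If $|v-e_m|_w\ge1/2$, each term on the left side of c) satisfies the bound separately. Otherwise $|v|_w\prec1$ and $\|v\|\ge1/2$. The estimates above then show that $S-1$, $|\vartheta-e_m|_w$ and $A_v-A$ are all $O_\prec(|v-e_m|_w+N^{-1/4})$. Now c) follows from (A.1) with $g=\psi$ and $v^0=e_m$, because $P\psi(\xi_m)\xi_l=0$. □

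We restore the index $i$. For $j<l$, let $g_{ijl}$ be the inner product of $(\xi_{irl})_{r\le n_i}$ with the unit vector in the direction of $(\psi(\xi_{irj}))_{r\le n_i}$. If the latter vector vanishes, use a fixed unit vector. Then
$$A^{-1}P_{n_i}\psi(\xi_j)\xi_l=\gamma_{ij}\,n_i^{-1/2}g_{ijl},\qquad \gamma_{ij}^2=P_{n_i}\psi^2(\xi_j)/A^2 .$$
We have $\gamma_{ij}\le C$ for $j\le N$, by the boundedness of $\psi$ or by (A.2). For fixed $j$, $\gamma_{ij}\xrightarrow{p}\gamma$. Define
$$G_l=1+(l/N)^\epsilon+\max_{i\le k,\ j<l}j^{-\kappa}|g_{ijl}|,\qquad \pi_{ml}=\frac1{l-m}\Big(\frac ml\Big)^{a-1},$$
where an empty maximum is zero. Since $2\epsilon<a-1$,
$$\sum_{l>m}\pi_{ml}(l/m)^{2\epsilon}\le CL,\qquad m\le N. \tag{A.3}$$

**Lemma A.3.** *a) We have $\mathbb EG_l^2\le C\{1+(l/N)^{2\epsilon}\}$. With probability tending to one, for all $m\le N$,*
$$\sum_{l\le N}\frac{G_l^2}{1+|l-m|}\le CL,\qquad \sum_{l>m}\pi_{ml}G_l^2\le CL. \tag{A.4}$$

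*b) Let $J$ be fixed and $m=m_N>J$. The variables $g_{ijl}$, with $i\le k$, $j\le J$ and $l\in\{m,m+1\}$, converge jointly to independent standard normal variables.*

**Proof.** Let $\mathcal F_l$ be generated by the $\xi_{irj}$ with $j\le l$, and let $\widetilde G_l$ be the maximum in the definition of $G_l$. Given $\mathcal F_{l-1}$, each $g_{ijl}$ is standard normal, so
$$\mathbb P(\widetilde G_l>x\mid\mathcal F_{l-1})\le2k\sum_je^{-x^2j^{2\kappa}/2}\le Ce^{-x^2/4},\qquad x\ge1.$$
Hence $\mathbb E(e^{c\widetilde G_l^2}\mid\mathcal F_{l-1})\le2$ for some $c>0$. For weights $\pi_l\in[0,1]$, Jensen's inequality and successive conditioning give
$$\mathbb E\exp\Big(c\sum_l\pi_l\widetilde G_l^2\Big)\le2^{\sum_l\pi_l}.$$
Both families of weights in (A.4) have sum at most $CL$. Markov's inequality, a union bound over $m$ and (A.3) prove a).

Given $\mathcal F_J$, the variables in b) are jointly normal, centred and of unit variance, and they are independent for different pairs $(i,l)$. The correlation of $g_{ijl}$ and $g_{ij'l}$ is the cosine between $(\psi(\xi_{irj}))_r$ and $(\psi(\xi_{irj'}))_r$. For $j\ne j'$ it tends to zero by the law of large numbers, since $\psi$ is odd. □

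## B Appendix B: Proofs

We follow the subspaces $V_m$ coordinate by coordinate. The use of relative coefficients, and the way a weighted sum of coordinates is bounded in terms of itself in Step 3, are in the spirit of Jirak and Wahl (2023).

**Proof of Theorem 4.1.** It suffices to consider $\kappa$ as in Appendix A, for which $q^{1+\kappa}LN^{-1/2}\to0$. Identify $\phi_l$ with $e_l$, and work on the event where (A.1) and (A.4) hold for all the populations.

Put $\theta_m=m^{1+d}/N$, so that $\theta_qL\to0$. For large $N$ and $m\le q$, we have $q\le N^{1/(1+d)}$ and $\theta_m^{1/4}\le m^\kappa N^{-\kappa/(1+d)}$. We may therefore choose $\epsilon$ so small that
$$\begin{aligned}x\prec qN^{-1/2}&\ \Rightarrow\ x=o(1),\\ x\prec q^{1/2}&\ \Rightarrow\ |x|\le N^{1/4-\epsilon},\\ x\prec\theta_m^{1/4}&\ \Rightarrow\ x=o(m^\kappa).\end{aligned} \tag{B.1}$$

For $m\le q$ and a probability vector $p=(p_1,\dots,p_k)$, put
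$$h_l=h_{ml}=\sum_ip_i\frac{\lambda_{i,l}}{\lambda_{i,m}},\qquad \omega_j=\frac{m-j}m\Big(\frac mj\Big)^{a+d}\quad(j<m).$$
By **C3**, $\lambda_{i,j}-\lambda_{i,l}\asymp j^{-a_i}(l-j)/l$ for $j<l$. Hence, for every $p$,
$$h_l\le C(m/l)^a,\qquad 1-h_l\ge\frac{l-m}{Cl}\qquad(l>m). \tag{B.2}$$
Call $p$ *tame* if
$$0\le h_j-1\le C\omega_j\qquad(j<m). \tag{B.3}$$
In case a), every $p$ is tame. In case b), every $p$ with $p_i\le Cm^a\lambda_{i,m}$ is tame, because then $h_j-1\le C\sum_im^aj^{-a_i}(m-j)/m$. Note also that $\widehat\ell_i=\lambda_{i,1}+o(1)$, by Lemma A.2 a). In case a), the rest of the proof uses the eigenvalues only through (B.2) and (B.3).

For constants $K_1,K_2\ge1$, to be chosen in Step 4, define
$$\beta_j=K_1\frac{j^\kappa}{\sqrt N}+K_2\frac{j^dG_j}N,\qquad B_{jl}=\Big(\frac jl\Big)^{a/2}\frac l{l-j}\,\beta_jG_l\quad(j<l).$$
We show by induction on $m\le q+1$ that
$$V_m=\Big\{\alpha:\ \alpha_j=\sum_{l\ge m}T^m_{jl}\alpha_l\ \text{ for }j<m\Big\},\qquad |T^m_{jl}|\le2B_{jl}, \tag{B.4}$$
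and that the coefficients $t_{jl}=T_{jl}^{j+1}$, $j<m$, satisfy $|t_{jl}|\le B_{jl}$. There is nothing to prove for $m=1$. Assume the claim up to some $m\le q$.

Until Step 4, constants denoted by $C$ do not depend on $K_1,K_2$. The symbols $O$, $o$ and $\prec$ may depend on them, but are uniform in $j$, $l$ and $m$.

*Step 1: consequences of the induction hypothesis.* Write $T=T^m$. For $j<m\le l$, put
$$b_l=e_l+\sum_{j<m}T_{jl}e_j,\qquad y_j=2\Big(\frac jm\Big)^{a/2}\frac{m\beta_j}{m-j},\qquad z_l=\Big(\frac ml\Big)^{a/2}G_l .$$
Then $b_l\in V_m$, and (B.4) gives
$$|T_{jl}|\le y_jz_l\quad(l\ge m),\qquad |T_{jl}|\le\omega_jy_j\,\frac{l}{l-m}\,z_l\quad(l>m). \tag{B.5}$$
Let $c_0=(d-2\kappa-1)/2>0$. For $J\ge0$,
$$\begin{aligned}\sum_{J<j<m}\omega_jy_j^2&\le\frac{8m^d}N\sum_{J<j<m}\frac m{m-j}\Big(K_1^2j^{2\kappa-d}+K_2^2\frac{j^dG_j^2}N\Big)\\ &\le\frac{m^d}N\big\{CK_1^2(J+1)^{-c_0}+o(1)\big\}.\end{aligned} \tag{B.6}$$
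Here the first part of the sum was split at $j=m/2$, and the second part is $O(\theta_mL)$ by (A.4).

Put $E=\sum_{j<m}\omega_jy_j^2$. We have $\omega_j\ge1/m$ and, for tame $p$, $h_j\le C\omega_jm/(m-j)$. Thus (B.6) and the Cauchy–Schwarz inequality give
$$E\le CK_1^2\frac{m^d}N,\qquad \sum_{j<m}y_j^2=O(\theta_m),\qquad \sum_{j<m}w_jh_j^{1/2}y_j\prec\theta_m^{1/2}. \tag{B.7}$$

For a vector $\alpha$, define
$$D=\sum_{l\ge m}z_l|\alpha_l|,\qquad \Pi^2=m\sum_{l>m}\frac{l-m}l\,\alpha_l^2,\qquad |\alpha|_h=\sum_lw_lh_l^{1/2}|\alpha_l| .$$
Clearly $\sum_{l>m}\alpha_l^2\le2\Pi^2$. By (A.4), and by (A.3) with the Cauchy–Schwarz inequality,
$$G_m^2\le CL,\qquad\sum_{l>m}\frac l{l-m}z_l^2\le CmL,\qquad \sum_{l>m}w_l\Big(\frac ml\Big)^{a/2}|\alpha_l|\prec\Pi . \tag{B.8}$$
Therefore, for $\alpha\in V_m$, $j<m$ and tame $p$,
$$|\alpha_j|\le y_jD,\qquad D\le C\sqrt L\,(|\alpha_m|+\Pi),\qquad |\alpha-\alpha_me_m|_h\prec\theta_m^{1/2}|\alpha_m|+\Pi . \tag{B.9}$$

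*Step 2: localization of the maximizer.* Let $v_i(\alpha)$ have coordinates $(\lambda_{i,l}/\lambda_{i,m})^{1/2}\alpha_l$, so that $s_i^2(\alpha)=\lambda_{i,m}S_i^2(v_i(\alpha))$. By Minkowski's inequality,
$$\sum_ip_i|v_i(\alpha)|_w^2\le|\alpha|_h^2. \tag{B.10}$$
Put $W(\alpha)=\sum_ip_is_i^2(\alpha)/\lambda_{i,m}$. For unit $\alpha\in V_m$ and tame $p$, Lemma A.2 a) and (B.9) give
$$W(\alpha)=1+\sum_l(h_l-1)\alpha_l^2+O_\prec\{N^{-1/2}(1+\Pi^2)\}. \tag{B.11}$$

Let $\alpha^0=b_m/\|b_m\|$. There is a tame $p$ with $W(\widehat\phi_m)\ge W(\alpha^0)$. In case a), since $f$ is strictly increasing, $s_i(\widehat\phi_m)\ge s_i(\alpha^0)$ for some $i$, and we put all the mass on that $i$. In case b), we take $p_i$ proportional to $\widehat\tau_i\lambda_{i,m}$ or to $\widehat\tau_i\lambda_{i,m}/\widehat\ell_i$, so that $W$ is a multiple of the criterion.

At $\alpha^0$, the sum in (B.11) is nonnegative and $\Pi=0$. At $\widehat\phi_m$, the sum is at most $CED^2-\Pi^2/(Cm)$. Hence, at $\widehat\phi_m$,
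$$\Pi^2\le(1+\Pi^2)\{O(\theta_mL)+O_\prec(mN^{-1/2})\}.$$
The factor in braces is $o(1)$ by (B.1), and it is $O_\prec(\theta_m^{1/2})$ because $d>1$. Thus $\Pi=o(1)$ and $\Pi\prec\theta_m^{1/4}$. By (B.7) and (B.9), the first $m-1$ coordinates of $\widehat\phi_m$ have sum of squares $O(\theta_mL)=o(1)$. It follows that $\langle\widehat\phi_m,e_m\rangle=1+o(1)$.

From now on, let $\alpha=\widehat\phi_m/\langle\widehat\phi_m,e_m\rangle$. For every tame $p$,
$$\alpha_m=1,\qquad D=O(\sqrt L),\qquad |\alpha-e_m|_h\prec\theta_m^{1/4},\qquad |\alpha|_h\prec1. \tag{B.12}$$
In case a), (B.11) applied to point masses also gives
$$s_i^2(\widehat\phi_m)=(1+o(1))\lambda_{i,m},\qquad 1\le i\le k. \tag{B.13}$$

*Step 3: the stationarity equations.* Each $v_i=v_i(\alpha)$ is admissible. Indeed, $\|v_i\|\ge1$, and (B.2) and (B.8) give
$$|v_i|_w\le w_m\sqrt m\,\|v_i\|+O_\prec(\Pi),$$
so (B.1) applies. By Lemma A.2 b), the criterion is differentiable at $\widehat\phi_m$. Now choose
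$$p_i\ \propto\ \widehat\tau_i\,f'\big(s_i^2(\widehat\phi_m)\big)\,\lambda_{i,m}\,\varrho_i(v_i), \tag{B.14}$$
with $1/\widehat\ell_i$ in place of $f'$ for the criterion (2). This vector is tame in both cases. Put
$$\bar\nu_l=\sum_ip_i(\lambda_{i,l}/\lambda_{i,m})^{1/2}\nu_{il}(v_i).$$
The gradient of the criterion at $\widehat\phi_m$ is a positive multiple of $(h_l\alpha_l+\bar\nu_l)_l$. Hence there is a Lagrange multiplier $\mu$ such that $((h_l-\mu)\alpha_l+\bar\nu_l)_l$ is orthogonal to $V_m$. Taking inner products with $b_l$, we obtain, for $l\ge m$,
$$(\mu-h_l)\alpha_l=\sum_{j<m}(h_j-\mu)\alpha_jT_{jl}+R_l,\qquad R_l=\bar\nu_l+\sum_{j<m}T_{jl}\bar\nu_j . \tag{B.15}$$

We first bound $R_l$. Lemma A.2 b), the Cauchy–Schwarz inequality, (B.10) and (B.12) give $\bar\nu_l\prec N^{-1/2}w_lh_l^{1/2}$ for all $l$. By (B.5) and (B.7), the sum in $R_l$ is $O_\prec(N^{-1/2}\theta_m^{1/2}z_l)$. In particular $R_m\prec N^{-1/2}$, so $R_m=o(1/m)$.

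For $l>m$, put
$$U_{ml}=\sum_ip_i(\lambda_{i,l}/\lambda_{i,m})^{1/2}\gamma_{im}n_i^{-1/2}g_{iml}.$$
Use Lemma A.2 c) in the same way, together with $w_l\le N^\epsilon G_l$ and $N^{-1}\le\theta_m$. This gives $\bar\nu_l-U_{ml}\prec N^{-1/2}\theta_m^{1/4}z_l$. By (B.1) and the definition of $G_l$,
$$R_l=U_{ml}+o(m^\kappa N^{-1/2}z_l),\qquad |U_{ml}|\le Cm^\kappa N^{-1/2}z_l . \tag{B.16}$$

For $l=m$, equation (B.15) reads
$$(\mu-1)\langle\alpha,b_m\rangle=\sum_{j<m}(h_j-1)\alpha_jT_{jm}+R_m .$$
Here $\langle\alpha,b_m\rangle=1+O(\theta_mL)$, and the right side is $O(EL)+o(1/m)=o(1/m)$. Consequently, for $j<m<l$,
$$\mu=1+o(1/m),\qquad |h_j-\mu|\le C\omega_j,\qquad \mu-h_l\ge\frac{l-m}{Cl}. \tag{B.17}$$
Returning to (B.15), we find
$$|\alpha_l|\le C\frac l{l-m}\,z_l\,(ED+m^\kappa N^{-1/2}),\qquad l>m. \tag{B.18}$$
Multiply by $z_l$ and sum over $l>m$. By (B.8), and since $D\ge1$,
$$0\le D-G_m\le CmL\,(ED+m^\kappa N^{-1/2})=o(D).$$
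Therefore
$$D=(1+o(1))G_m,\qquad \alpha_j=T_{jm}+o(y_jG_m)\quad(j<m). \tag{B.19}$$

*Step 4: closing the induction.* A vector $x=\sum_{l\ge m}x_lb_l$ of $V_m$ lies in $V_{m+1}$ if and only if
$$x_m=\sum_{l>m}t_{ml}x_l,\qquad t_{ml}=-\frac{\alpha_l+\sum_{j<m}\alpha_jT_{jl}}{\langle\alpha,b_m\rangle}. \tag{B.20}$$
By the second bound in (B.5), the sum in the numerator is at most $EDz_l\,l/(l-m)$ in absolute value. From (B.7), (B.18) and (B.19), we get
$$|t_{ml}|\le C_*\frac l{l-m}\,z_l\Big(\frac{m^\kappa}{\sqrt N}+K_1^2\frac{m^dG_m}N\Big),$$
where $C_*\ge1$ does not depend on $K_1,K_2$. The choice $K_1=C_*$ and $K_2=C_*^3$ gives $|t_{ml}|\le B_{ml}$.

For $j<m$, substitution gives $T^{m+1}_{jl}=T^m_{jl}+T^m_{jm}t_{ml}$. Iterating this identity,
$$|T^{m+1}_{jl}-t_{jl}|\le2\sum_{j<s\le m}B_{js}B_{sl}=2B_{jl}\sum_{j<s\le m}s\beta_sG_s\Big(\frac1{s-j}+\frac1{l-s}\Big).$$
We have $s\beta_sG_s=O(q^{1+\kappa}N^{-1/2}+\theta_q)\,G_s^2$ and $l-s\ge m+1-s$. By (A.4), the last sum is $O\{(q^{1+\kappa}N^{-1/2}+\theta_q)L\}=o(1)$. Thus
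$$T^{m+1}_{jl}=t_{jl}+o(B_{jl}), \tag{B.21}$$
which completes the induction.

*Step 5: the error bound.* Let $\zeta_m=m^{1+\kappa}N^{-1/2}+\theta_m\sqrt L$. Since $y_j=O\{\zeta_m/(m-j)\}$, we have $\sum_{j<m}\alpha_j^2=O(\zeta_m^2L)$. Since $l/(l-m)\le2m$, (B.8) and (B.18) give the same bound for $\sum_{l>m}\alpha_l^2$. Hence
$$\|\widehat\phi_m-\phi_m\|\le2\|\alpha-e_m\|=O(\zeta_q\sqrt L)$$
uniformly in $m\le q$, as claimed. □

We record a consequence of this proof. At a fixed step, $ED=o(N^{-1/2})$. Equations (B.15)–(B.17), (B.20) and (B.21) therefore show that, for fixed $j$ and uniformly in $j<m\le q+1$ and $l\ge m$,
$$T^m_{jl}=-\frac{U_{jl}}{1-h_{jl}}+o\big(N^{-1/2}l^{-a/2}G_l\big). \tag{B.22}$$
Here $U_{jl}$ and $h_{jl}$ are computed with the weights (B.14) of step $j$.

**Proof of Theorem 4.2.** Let $q$ be as in b). We use the preceding proof with $d=\Delta$, and with $\kappa$ so small that $b(\Delta-\kappa)>1/2$. Then $q^\kappa N^{-1/2}=o(q^\Delta/N)$, and the upper bound in b) follows from Theorem 4.1.

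For $f=\log$, (B.13) and (B.14) give $p_i=\tau_i+o(1)$, uniformly over all the steps. Fix $J\ge1$ and let $q/2\le m\le q$. For $j\le J$, define
$$H_{jm}=m^{-a-\Delta}\sum_i\tau_i\frac{\lambda_{i,j}}{\lambda_{i,m}},\qquad Y_{jm}=\gamma\sum_i\Big(\frac{\tau_im^a\lambda_{i,m}}{\lambda_{i,j}}\Big)^{1/2}g_{ijm}.$$
Let $Y'_{jm}$ be the same linear combination of the $g_{ij,m+1}$. The numbers $H_{jm}$ are positive and bounded in $m$, and $H_{1m}\ge c>0$. Moreover, $h_j-\mu=m^{a+\Delta}\{H_{jm}+o(1)\}$.

Since $h_{jm}\to0$ and $\lambda_{i,m+1}/\lambda_{i,m}\to1$, (B.22) gives, uniformly in $m$,
$$\begin{aligned}T^m_{jm}&=-(Nm^a)^{-1/2}\{Y_{jm}+o_p(1)G_m\},\\ T^m_{j,m+1}&=-(Nm^a)^{-1/2}\{Y'_{jm}+o_p(1)G_{m+1}\}.\end{aligned}$$
Now take $l=m+1$ in (B.15). Replace $\alpha_j$ by $T_{jm}$ using (B.19), bound the terms with $j>J$ by (B.6), and bound $R_{m+1}$ by (B.16). The result is
$$\frac N{m^\Delta}(\mu-h_{m+1})\,\alpha_{m+1}=\sum_{j\le J}H_{jm}Y_{jm}Y'_{jm}+G_mG_{m+1}\{O(J^{-c_0})+o_p(1)\}. \tag{B.23}$$
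This holds uniformly in $q/2\le m\le q$, and the constant in $O(J^{-c_0})$ does not depend on $J$.

*Proof of c).* Take $m=q$. By (B.17), $q(\mu-h_{q+1})\to\sum_i\tau_ia_i$. Also $H_{jq}\to\tau_+j^{-a-\Delta}$. By Lemma A.3, $G_qG_{q+1}=O_p(1)$, and the pairs $(Y_{jq},Y'_{jq})$, $j\le J$, converge jointly in distribution to $\gamma\,\tau_-^{1/2}j^{a/2}(Z_j,Z_j')$. Finally, $\langle\widehat\phi_q,\phi_{q+1}\rangle=(1+o(1))\alpha_{q+1}$. Letting $N\to\infty$ and then $J\to\infty$ in (B.23) proves c).

*Proof of the lower bound in b).* Condition on $\mathcal F_J$. The vectors $(Y_{jm})_{j\le J}$ and $(Y'_{jm})_{j\le J}$ are then independent and identically distributed, and these pairs of vectors are independent across even $m$.

The variable $Y_{1m}$ is centred normal, with variance bounded away from zero. Hence there is $c_1>0$, not depending on $J$, such that $Y_{1m}^2\ge c_1\log q$ has conditional probability at least $q^{-1/4}$ for large $N$. Split this event according to the $2^J$ sign patterns of $(Y_{jm})_{j\le J}$. By the Cauchy–Schwarz inequality, with conditional probability at least $2^{-J}q^{-1/2}$, both vectors satisfy this bound and have the same sign pattern. In that case,
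$$Y_{1m}Y'_{1m}\ge c_1\log q,\qquad Y_{jm}Y'_{jm}\ge0\quad(j\le J).$$

The probability that this fails for every even $m\in[q/2,q]$ is at most $(1-2^{-J}q^{-1/2})^{q/5}\to0$. At an index where it holds, (A.4) shows that the right side of (B.23) is at least
$$c\,c_1\,bL-CL\{J^{-c_0}+o_p(1)\}.$$
For a sufficiently large fixed $J$, this exceeds a positive multiple of $L$ with probability tending to one. By **C3** and (B.17), $0<\mu-h_{m+1}\le C/m$. We conclude that
$$\mathcal E_q\ge\alpha_{m+1}/\|\alpha\|\ge c\,q^{1+\Delta}L/N .$$

*Proof of a).* Sufficiency is contained in Theorem 4.1. Conversely, suppose that $\mathcal E_q\xrightarrow{p}0$ while $q^{1+\Delta}L/N$ stays away from zero along a subsequence. Choose $u_N\to0$ such that $u_N\ge1/L$ and $\mathbb P(\mathcal E_q\le u_N)\to1$, and put
$$q'=\big\lfloor(u_N^{1/2}N/L)^{1/(1+\Delta)}\big\rfloor .$$
Because $1/(1+\Delta)>1/(2\Delta)$, part b) applies to $q'$. Along the subsequence, $q'\le q$ eventually. Hence $\mathcal E_q\ge\mathcal E_{q'}\ge c\,u_N^{1/2}>u_N$ with probability tending to one, which is a contradiction. □

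**Proof of Theorem 4.3.** Take $a=\min_{i<k}a_i$ and $d=2$. As $q$ is fixed, (B.2) and (B.3) hold for all $m\le q$ and all $p$. The proof of Theorem 4.1 a) therefore applies. It gives the bound on $\mathcal E_q$, as well as (B.4) and (B.22) for $m=q+1$. We decrease $\epsilon$, if necessary, so that $O_\prec(N^{-1/2})=o(N^{-\eta})$.

Let $m=q+1$ and $T=T^m$. Lemma A.3 a) gives $N\sum_{j,l}T_{jl}^2=O_p(1)$. Define $x,x'\in\mathbb R^q$ by
$$x_j=(N\lambda_{k,j})^{1/2}T_{jm},\qquad x_j'=(N\lambda_{k,j})^{1/2}T_{j,m+1}.$$
By (B.13) and (B.14), the weights of the first $q$ steps have positive limits. Since $\lambda_{1,m+1}>0$, (B.22) and Lemma A.3 b) show that the $2q$ coordinates of $(x,x')$ converge to independent nondegenerate normal variables. In particular, the limit law of $\langle x,x'\rangle$ has no atom at zero.

Write $\alpha=\widehat\phi_m$, let $0<u\le1/2$, and consider the event $\mathcal A=\{\|\alpha-e_m\|\le uN^{-\eta}\}$. We claim that on $\mathcal A$,
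$$\langle x,x'\rangle=u\,O_p(1)+o_p(1), \tag{B.24}$$
with stochastic bounds that do not depend on $u$. This implies the theorem.

Put $v_j=(N\lambda_{k,j})^{1/2}\alpha_j$. Since $\alpha\in V_m$, we have $v=x+uO_p(1)$ on $\mathcal A$. If $v=0$, (B.24) is immediate. Otherwise $v$ is admissible, because it is supported on the first $q$ coordinates. Moreover, $Ns_k^2(\alpha)=S_k^2(v)=O_p(1)$. For $i<k$, the vectors $\boldsymbol\Gamma_i^{1/2}\alpha$ are admissible too, and $s_i(\alpha)\asymp1$.

Differentiating the criterion along the unit sphere of $V_m$ in the direction of $b_{m+1}$ gives
$$\sum_{i=1}^k\widehat\tau_i\,s_i(\alpha)^{2\eta-2}\Big\{\tfrac12\langle\nabla s_i^2(\alpha),b_{m+1}\rangle-s_i^2(\alpha)\langle\alpha,b_{m+1}\rangle\Big\}=0 .$$
On $\mathcal A$, both $\langle\alpha,b_{m+1}\rangle$ and $\langle\alpha,\boldsymbol\Gamma_ib_{m+1}\rangle$ are $O(uN^{-\eta})+O_p(N^{-1/2})$. By Lemma A.2 b), each term with $i<k$ is thus $N^{-\eta}\{O(u)+o_p(1)\}$. By the same lemma, the term with $i=k$ equals
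$$\widehat\tau_k\,N^{-\eta}\,S_k(v)^{2\eta-2}\,\{\langle x,x'\rangle+uO_p(1)+o_p(1)\}.$$
Multiplying the equation by $N^\eta S_k(v)^{2-2\eta}$ yields (B.24). □

**Proof of Proposition 4.1.** Apply the proof of Theorem 4.1 with $q=m$ and $d=2$ to each of the two estimators. By Lemma A.3 a), $\sum_ll^{-a}G_l^2=O_p(1)$. Hence (B.15)–(B.17), (B.19) and (B.22) give, in norm,
$$\widehat\phi_m-\phi_m=\sum_{l>m}\frac{U_{ml}}{1-h_{ml}}\,\phi_l-\sum_{j<m}\frac{U_{jm}}{1-h_{jm}}\,\phi_j+o_p(N^{-1/2}).$$
The leading terms depend on the estimator only through the weights (B.14), and changing these weights by $o(1)$ changes those terms by $o_p(N^{-1/2})$.

For the logarithm, the weights tend to $\tau_i$ by (B.13). For the standardized estimator, their limits at step $j$ are proportional to $\tau_i\lambda_{i,j}/\lambda_{i,1}$. Under proportionality the ratio $\lambda_{i,j}/\lambda_{i,1}$ does not depend on $i$, so these limits also equal $\tau_i$. □
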